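# Solving the large-scale matrix equation $AX=B$ under an unknown hierarchical clustering of the columns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clustering-based solvers for $AX=B$ group the columns of $A$ by heuristics. We show that a good clustering can be exploited without being found. Let $A$ have $p$ columns and $B$ have $q$ columns. Suppose that $A^TA$ is spectrally within a factor $p^{o(1)}$ of a matrix whose off-diagonal blocks have rank at most $r$ in some unknown hierarchical clustering, and that the nonzero singular values of $A$ lie within a polynomial factor of each other. Given bounds on these quantities, a randomized method computes the least-norm least-squares solution to inverse-polynomial accuracy. In exact arithmetic it uses $(r+q)p^{o(1)}$ matrix-vector products and $(r^2+q)p^{2+o(1)}$ further operations. A method that accesses $A^TA$ only through products needs $\Omega(r)$ of them, even if it is told the clustering. The upper bound follows from a general theorem in which $r$ is replaced by the square of an entrywise norm of the resolvent.

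**Keywords:** matrix equation; least-squares; clustering; hierarchical matrices; preconditioning; matrix-vector complexity

**Mathematics Subject Classification:** 15A24, 65F08, 65F10, 68W20

## 1. Introduction

This paper is concerned with the matrix equation

$$AX=B,\qquad A\in\mathbb R^{n\times p},\quad B\in\mathbb R^{n\times q},\tag{1.1}$$

and with its least-norm least-squares solution $X^*=A^\dagger B$. The matrix $A$ may be rank deficient. We write $G=A^TA$ and assume $p\ge2$.

Many solvers for such problems begin by clustering. Dai, Liang, Li, Zhao and Shen [1] group the columns of $A$ by cosine k-means and apply coordinate descent to one greedily chosen column from each group. They leave open how to choose the number of clusters and how to analyze the rank-deficient case. Related partitioning rules have been used for Kaczmarz methods [2], parallel coordinate descent [3] and block preconditioning [4]. This work raises a basic question: *if some clustering makes the problem easy, how much is lost by not knowing it?*

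The question is sharpest for hierarchical clusterings. A matrix whose interactions between clusters have rank at most $r$ on every level of a known balanced tree admits fast direct solvers [5,6]. It can be recovered from a number of matrix-vector products that is linear in $r$ up to logarithms [7,8], and near-best approximations of this form can be computed in the Frobenius norm [9]. All these guarantees take the tree as input. When no geometry supplies it, the tree is built from angles, distances or k-means [10,11], with no guarantee relative to the best tree.

We take as our benchmark the best preconditioner that any hierarchical clustering supports. Thus we assume only that

$$D\preceq G\preceq\chi D\tag{1.2}$$

for some unknown positive semidefinite matrix $D$ that has off-diagonal ranks at most $r$ for some unknown tree. Block diagonal and banded matrices in an unknown order are special cases, as are their low-rank perturbations. When $\chi>1$, the matrix $G$ itself need have no zero entry and no block of low rank.

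Two recent results are closest to ours. Jambulapati et al. [12] find a near-best preconditioner among the nonnegative combinations of a given list of matrices. In particular, they solve systems that are spectrally close to an unknown graph Laplacian in nearly quadratic time. Their cost grows with the length of the list, and no short list is available for the class above. Dereziński and Sidford [13] solve dense systems in nearly linear time when the singular values, apart from a limited number of large ones, are well conditioned on average. Condition (1.2) imposes no such restriction on the spectrum. For unstructured matrices, the worst-case number of products grows linearly with the condition number of $A$ [14].

Our main result is Theorem 4.2, with Corollary 4.1. Suppose that $\chi=p^{o(1)}$, that the conditioning and the accuracy are polynomial in $p$, and that bounds on $r$, $\chi$ and the nonzero spectrum are given. Then (1.1) can be solved with

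$$(r+q)\,p^{o(1)}\ \text{products}\qquad\text{and}\qquad(r^2+q)\,p^{2+o(1)}\ \text{further operations}.$$

For dense $A$ with $n\ge p$ and $r=p^{o(1)}$, this is almost linear time per right-hand side. We know of no earlier guarantee for this class beyond those of general-purpose solvers. Theorem 4.3 shows that $\Omega(r)$ products with $G$ are necessary even when the clustering is known. In this measure, therefore, knowing the clustering saves at most a subpolynomial factor.

The method never looks for the tree. We show that the entrywise absolute value of $\lambda(D+\lambda I)^{-1}$ has small spectral norm for every $\lambda>0$. This condition on the resolvent is convex and does not depend on the order of the columns. It allows each resolvent of $G$ to be learned coarsely from few products, and a recursion over $\lambda$ turns the coarse approximations into an accurate solver.

Section 2 gives definitions and standard facts. Section 3 describes the method, and Section 4 proves the upper and lower bounds. Section 5 gives examples, and Section 6 concludes.

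## 2. Preliminary knowledge

We work in exact real arithmetic. A *product* is a multiplication of a vector by a matrix, so a product with $G$ costs one with $A$ and one with $A^T$. We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The submatrix of $M$ with rows $S$ and columns $S'$ is $M(S,S')$. Let $|M|$ be the entrywise absolute value of $M$, and put

$$\|M\|_{\rm abs}=\big\|\,|M|\,\big\|_2 .$$

This is a norm, and $\|M\|_2\le\|M\|_{\rm abs}\le\|M\|_F$.

A *cluster tree* is a binary tree of index sets. Its root is $\{1,\dots,p\}$, each inner node is the disjoint union of its two children, and its leaves are singletons. It need not be balanced.

**Definition 2.1.** Let $D\succeq0$. The *cluster rank* $r(D)$ is the least $r$ for which some cluster tree satisfies $\operatorname{rank}D(S,S^c)\le r$ at every node $S$. The *absolute resolvent bound* of $D$ is

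$$\rho(D)=\sup_{\lambda>0}\big\|\lambda(D+\lambda I)^{-1}\big\|_{\rm abs}.$$

The cluster rank is the hierarchically semiseparable rank [6] minimized over all trees, and it is the real analogue of rank-width [15]. Always $1\le\rho(D)\le\sqrt p$.

We use three standard facts.

**(F1) Schur test.** If $y$ is a positive vector and $|T|y\le y$, $|T|^Ty\le y$ entrywise, then $\|T\|_{\rm abs}\le1$.

**(F2) Trace inequalities** [16]. On symmetric matrices, $C\mapsto\ln\operatorname{tr}e^C$ is convex, and $\operatorname{tr}e^{C+E}\le\operatorname{tr}(e^Ce^E)$.

**(F3) Random projection** ([17], with polarization). Let $0<\gamma,\delta<1$ and $w_1,\dots,w_p\in\mathbb R^p$. Let $\Omega\in\mathbb R^{p\times m}$ have independent uniform entries $\pm m^{-1/2}$, where $m\ge12\gamma^{-2}\ln(4p^2/\delta)$. With probability at least $1-\delta$,

$$|w_j^T\Omega\Omega^Tw_l-w_j^Tw_l|\le\gamma\|w_j\|_2\|w_l\|_2\quad\text{for all }j,l .$$

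## 3. The resolvent fitting method for the matrix equation (1.1)

The main subroutine solves a fitting problem. Fix $1\le\rho\le\sqrt p$, and let

$$\mathcal M=\{M=M^T:\ \|M\|_2\le1,\ \|M\|_{\rm abs}\le\rho\}.$$

We can form products with symmetric matrices $L$ and $U$, and we know that $L\preceq M^*\preceq U$ for some $M^*\in\mathcal M$. We seek an explicit symmetric matrix $M$ with small violation

$$v_{L,U}(M)=\max\{0,\ \lambda_{\max}(L-M),\ \lambda_{\max}(M-U)\}.$$

For a tolerance $0<\mu\le1/8$, set

$$\eta=\frac{\ln(2p+1)}{\mu},\quad R=\frac{8\rho}{\mu},\quad\gamma=\frac{\mu}{2R},\quad\theta_{\rm in}=\frac{\mu}{4\eta R^2},\quad\theta_{\rm out}=\frac{\mu}{144\eta}.\tag{3.1}$$

With $C_+=\eta(L-M)$ and $C_-=\eta(M-U)$, we smooth the violation by

$$h_{L,U}(M)=\eta^{-1}\ln Z,\qquad Z=1+\operatorname{tr}e^{C_+}+\operatorname{tr}e^{C_-}.$$

Its negative gradient is $W=(e^{C_+}-e^{C_-})/Z$. Algorithm 1 estimates $W$. Its sample size $m$ and degree $g$ are fixed in Lemma 4.3.

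**Algorithm 1:** The sampled gradient

Step 1: Input $L,U,M$. Draw a fresh $\Omega\in\mathbb R^{p\times m}$ as in (F3).

Step 2: Compute $\widehat V_\pm=\sum_{i=0}^g(C_\pm/2)^i\,\Omega/i!$, obtaining each term from the previous one.

Step 3: Put $\widehat Z=1+\|\widehat V_+\|_F^2+\|\widehat V_-\|_F^2$. Output $\widehat Y_\pm=\widehat V_\pm\widehat V_\pm^T/\widehat Z$.

**Algorithm 2:** Greedy pairing of columns

Step 1: Input $Y_+,Y_-\succeq0$. Put $Y=Y_+-Y_-$ and $y_j=\sqrt{(Y_++Y_-)_{jj}}$. Only indices with $y_j>0$ are used below.

Step 2: Visit the ordered pairs $(j,l)$, including those with $j=l$, in decreasing order of $c_{jl}=|Y_{jl}|/(y_jy_l)$. Give each pair the largest weight $\varphi_{jl}\ge0$ that keeps the sum of row $j$ of $\varphi$ at most $y_j^2$ and the sum of column $l$ at most $y_l^2$.

Step 3: Put $T_{jl}=\operatorname{sign}(Y_{jl})\varphi_{jl}/(y_jy_l)$, with zeros at unused indices. Output $\frac R2(T+T^T)$.

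**Algorithm 3:** The fitting method

Step 1: Input $L,U,\rho,\mu$ and a failure probability $\delta$. Set $M=O$.

Step 2: Repeat (a)–(c) $\lceil\theta_{\rm out}^{-1}\ln(2/\mu)\rceil$ times.

(a) Obtain $\widehat Y_\pm$ from Algorithm 1 on $(L,U,M)$. Set $\Delta=O$.

(b) Repeat $\lceil\theta_{\rm in}^{-1}\ln(2/\mu)\rceil$ times: obtain $\widehat Y'_\pm$ from Algorithm 1 on $(-I,I,\Delta)$; obtain $\Delta'$ from Algorithm 2 on $Y_\pm=\widehat Y'_\pm+\frac12\widehat Y_\pm$; set $\Delta:=(1-\theta_{\rm in})\Delta+\theta_{\rm in}\Delta'$.

(c) Set $M:=(1-\theta_{\rm out})M+\theta_{\rm out}\Delta$.

Step 3: Output $M$.

We now return to (1.1). Let the nonzero eigenvalues of $G$ lie in $[a,b]$ with $a>0$, and put $\kappa=b/a$. For an integer $d\ge1$ and $0\le i\le d$, define

$$\tau=2\kappa^{1/d},\quad\lambda_i=b\tau^{-i},\quad G_i=G+\lambda_iI,\quad K_i=\lambda_iG_i^{-1},\quad H_i=I+(\tau-1)K_i .$$

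Then $I\preceq H_i\preceq\tau I$, and $H_i=G_{i-1}G_i^{-1}$ for $i\ge1$.

Each level $i\ge1$ stores a symmetric matrix $N_i$ and a number $\beta_i\ge1$. The routine $\mathrm{Solve}_i(c,\zeta)$ approximates $G_i^{-1}c$ to relative accuracy $\zeta\in(0,1)$. It starts from $x=0$ and repeats

$$
\begin{aligned}
x&:=x+(c-G_0x)/(2b)&&\lceil\log_2(1/\zeta)\rceil\text{ times, if }i=0,\\
x&:=x+N_i\,\mathrm{Solve}_{i-1}\Big(c-G_ix,\ \frac1{2\beta_i\sqrt\tau}\Big)&&\lceil2\beta_i\ln(\sqrt\tau/\zeta)\rceil\text{ times, if }i\ge1 .
\end{aligned}\tag{3.2}
$$

**Algorithm 4:** The resolvent fitting method

Step 1: Input $A^TB$, access to products with $G$, the bounds $a,b,\chi,\rho$, the depth $d$, and $\varepsilon,\delta\in(0,1)$.

Step 2: For $i=1,\dots,d$:

(a) Provisionally set $N_i=I$ and $\beta_i=\tau$.

(b) Run Algorithm 3 with $L=K_i$, $U=\chi K_i$, $\mu=1/(28\tau)$ and failure probability $\delta/d$. Compute products with $K_i$ by $\lambda_i\mathrm{Solve}_i$, to the accuracy required in Lemma 4.3. Call the output $M_i$.

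(c) Reset $N_i=(I+(\tau-1)M_i)/(2\chi)$ and $\beta_i=4\chi$.

Step 3: For each column $c$ of $A^TB$, start from $x=0$ and repeat $x:=x+\mathrm{Solve}_d(c-Gx,\varepsilon/8)$ exactly $\lceil4\ln(2/\varepsilon)\rceil$ times. Output the resulting columns as $X$.

Several points deserve comment.

• Neither $D$ nor a cluster tree appears in the algorithms. Step 2 of Algorithm 4 does not involve $B$, so all right-hand sides share its cost.

• Matrix exponential weights, estimated by random projection, are due to Arora and Kale [18] and are used for preconditioning in [12]. Building a matrix from successive matchings resembles the cut-matching game [19]. Chains of decreasing shifts appear in [12,13], and recursion along such a chain in [13].

• Both loops of Algorithm 3 are conditional gradient iterations. The inner loop makes no products with $L$ or $U$. It converts directions of norm $R$ into a direction of constant norm, so the number of outer steps does not depend on $\rho$. This saving is in the spirit of conditional gradient sliding [20], and it yields the optimal factor $\rho^2$ in the product count.

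## 4. Convergence analysis

The first lemma is the only place where the clustering is used.

**Lemma 4.1.** *Let $D\succeq0$ and $\ell=\lceil\log_2p\rceil$. Then $\rho(D)\le1+\ell^{3/2}\sqrt{r(D)}$.*

*Proof.* Take a tree that attains $r=r(D)$. Number its leaves so that at every node the larger child comes first. This permutation does not change $\rho(D)$.

Fix $j<p$, and follow the path from the root to leaf $j+1$. The set $\{1,\dots,j\}$ is the disjoint union of the first children of those nodes at which the path enters the second child. Each such move at least halves the size of the node, so there are at most $\ell$ of them. Hence

$$\operatorname{rank}D(\{1,\dots,j\},\{j+1,\dots,p\})\le r\ell .$$

Adding $\lambda I$ does not change this block. For a positive definite matrix $H$ in $2\times2$ block form, $(H^{-1})_{12}=-H_{11}^{-1}H_{12}(H^{-1})_{22}$. The same rank bound therefore holds for $K=\lambda(D+\lambda I)^{-1}$.

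Now bisect the interval $\{1,\dots,p\}$ recursively. This gives $K=\operatorname{diag}(K)+\sum_{i=1}^\ell K^{(i)}$, where $K^{(i)}$ is block diagonal and its nonzero blocks have the form $\begin{pmatrix}O&F\\F^T&O\end{pmatrix}$. Each $F$ is a submatrix of one of the blocks just bounded, so $\operatorname{rank}F\le r\ell$. Also $\|F\|_2\le\|K\|_2\le1$. It follows that

$$\|K^{(i)}\|_{\rm abs}\le\max_F\|F\|_F\le\sqrt{r\ell}.$$

The triangle inequality completes the proof. □

**Lemma 4.2.** *We have $v_{L,U}\le h_{L,U}\le v_{L,U}+\mu$. Moreover, let $f$ be $h_{L,U}$ plus a linear function, let $w\ge1$, and put $\theta=\mu/(\eta w^2)$. If symmetric matrices $M,\Delta,M^*$ satisfy $\|\Delta-M\|_2\le w$ and $\langle\nabla f(M),\Delta-M^*\rangle\le c\mu$, then*

$$f\big((1-\theta)M+\theta\Delta\big)-f(M^*)\le(1-\theta)\big(f(M)-f(M^*)\big)+(c+1)\theta\mu.\tag{4.1}$$

*Proof.* The number $Z$ is a sum of $2p+1$ exponentials, the largest being $e^{\eta v_{L,U}(M)}$. This gives the first claim.

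Let $E$ be symmetric with $\eta\|E\|_2\le1$. By (F2) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,

$$Z(M+E)\le Z(M)\big(1-\eta\langle W,E\rangle+\eta^2\|E\|_2^2\big).$$

Therefore $f(M+E)\le f(M)+\langle\nabla f(M),E\rangle+\eta\|E\|_2^2$.

Take $E=\theta(\Delta-M)$. Then $\eta\|E\|_2\le\mu/w\le1$ and $\eta\|E\|_2^2\le\theta\mu$. Since $f$ is convex by (F2),

$$\langle\nabla f(M),\Delta-M\rangle\le c\mu+f(M^*)-f(M).$$

Substitution gives (4.1). □

The next lemma explains the role of $\|\cdot\|_{\rm abs}$. A small sample estimates the gradient simultaneously in all directions that are bounded in this norm, including directions chosen after the sample is seen.

**Lemma 4.3.** *Suppose $\|L\|_2,\|U\|_2\le\chi$ and $\|M\|_2\le6$, and put $\sigma=\eta(\chi+6)$. Allow each product of $L$ or $U$ with a vector $x$ to have error at most $\nu\|x\|_2$. For $0<\delta'<1$, one can choose*

$$m=O\big(\gamma^{-2}\ln(p/\delta')\big),\qquad g=O\big(\sigma+\ln(p/\gamma)\big),\qquad\ln(1/\nu)=O\big(\sigma+\ln(p/\gamma)\big)$$

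*so that, with probability at least $1-\delta'$, the matrix $\widehat W=\widehat Y_+-\widehat Y_-$ from Algorithm 1 satisfies*

$$|\langle\widehat W-W,E\rangle|\le\gamma\|E\|_{\rm abs}\quad\text{for every symmetric }E.\tag{4.2}$$

*In every case, $\widehat Y_\pm\succeq0$ and $\operatorname{tr}(\widehat Y_++\widehat Y_-)\le1$.*

*Proof.* The last claim is immediate. Fix a sign, drop it from the notation, and put $P=e^C$ and $V=e^{C/2}\Omega$. Apply (F3) to the rows of $e^{C/2}$, with accuracy $\gamma/4$ and failure probability $\delta'/2$. This gives

$$|(VV^T-P)_{jl}|\le\tfrac\gamma4\sqrt{P_{jj}P_{ll}}\quad\text{for all }j,l.$$

The vector $(\sqrt{P_{jj}})_j$ has squared norm $\operatorname{tr}P$. Hence

$$|\langle VV^T-P,E\rangle|\le\tfrac\gamma4\operatorname{tr}(P)\,\|E\|_{\rm abs}.\tag{4.3}$$

Next, $\|C\|_2\le\sigma$ and $\|\Omega\|_F=\sqrt p$. Truncating the exponential series causes an error of at most $2^{-g}e^\sigma\sqrt p$ in the Frobenius norm. By induction, the inexact products change the $i$th term by at most

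$$\sqrt p\,\frac{(\sigma+\eta\nu)^i-\sigma^i}{2^i\,i!}.$$

Put $\xi=2^{-g}+\eta\nu$. If $\xi\le1$, these bounds give $\|\widehat V-V\|_F\le\xi e^\sigma\sqrt p$. Since $\|V\|_F\le e^\sigma\sqrt p$, suitable $g$ and $\nu$ of the stated sizes ensure

$$\|\widehat V\widehat V^T-VV^T\|_*\le3\xi e^{2\sigma}p\le\gamma/4 .$$

Combining this with (4.3) for both signs,

$$\sum_\pm\big|\langle\widehat V_\pm\widehat V_\pm^T-e^{C_\pm},E\rangle\big|\le\tfrac\gamma4(Z+1)\|E\|_{\rm abs}\le\tfrac\gamma2Z\|E\|_{\rm abs}.$$

The choice $E=I$ shows that $|\widehat Z-Z|\le\gamma Z/2$. Finally,

$$\widehat W-W=\frac{(\widehat V_+\widehat V_+^T-e^{C_+})-(\widehat V_-\widehat V_-^T-e^{C_-})}{Z}+\Big(1-\frac{\widehat Z}Z\Big)\widehat W .$$

Since $\|\widehat W\|_*\le1$, each of the two terms contributes at most $\frac\gamma2\|E\|_{\rm abs}$ to (4.2). □

**Lemma 4.4.** *Suppose $\operatorname{tr}(Y_++Y_-)\le2$. In $O(p^2\ln p)$ operations, Algorithm 2 returns a symmetric matrix $\Delta'$ with $\|\Delta'\|_{\rm abs}\le R$ and*

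$$\langle Y,\Delta'\rangle\ge\langle Y,M^*\rangle-\mu\quad\text{for every }M^*\in\mathcal M .$$

*Proof.* The cost is dominated by sorting. The constraints on $\varphi$ say that $|T|y\le y$ and $|T|^Ty\le y$, so (F1) gives $\|\Delta'\|_{\rm abs}\le R$. With $\Phi=\sum c_{jl}\varphi_{jl}$, we have $\langle Y,\Delta'\rangle=R\Phi$.

We first recall why the greedy weights achieve half of the optimum. Let $u_j$ be the value of $c$ at the pair that fills row $j$, or zero if that row is never filled. Define $u'_l$ in the same way for columns. After $(j,l)$ is visited, its row or its column is full, so $c_{jl}\le u_j+u'_l$. All weight in a full row $j$ is placed at values $c\ge u_j$. Thus $\sum_ju_jy_j^2\le\Phi$, and likewise $\sum_lu'_ly_l^2\le\Phi$. Every $\varphi^\circ\ge0$ that satisfies the row and column constraints therefore obeys

$$\sum c_{jl}\varphi^\circ_{jl}\le2\Phi.\tag{4.4}$$

Let $\Pi$ be the coordinate projector onto

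$$J=\{j:\ y_j>0,\ (|M^*|y)_j\le\tfrac R2y_j\},$$

and put $M^\circ=\Pi M^*\Pi$. The weights $\varphi^\circ_{jl}=\frac2R|M^\circ_{jl}|y_jy_l$ satisfy the constraints. By (4.4), $\langle Y,M^\circ\rangle\le R\Phi$.

It remains to compare $M^\circ$ with $M^*$. For $j\notin J$ we have $y_j\le\frac2R(|M^*|y)_j$, so

$$\|(I-\Pi)y\|_2\le\tfrac{2\rho}R\|y\|_2=\tfrac\mu4\|y\|_2 .$$

Since $M^*-M^\circ=(I-\Pi)M^*+\Pi M^*(I-\Pi)$ and $\|M^*\|_2\le1$,

$$|\langle Y_\pm,M^*-M^\circ\rangle|\le2\,\|(I-\Pi)Y_\pm^{1/2}\|_F\,\|Y_\pm^{1/2}\|_F .$$

Summing over the two signs and applying the Cauchy–Schwarz inequality,

$$|\langle Y,M^*-M^\circ\rangle|\le2\|(I-\Pi)y\|_2\|y\|_2\le\tfrac\mu2\|y\|_2^2\le\mu .\qquad□$$

These lemmas give the guarantee for the fitting method.

**Theorem 4.1.** *Let $\chi\ge1$ and $\|L\|_2,\|U\|_2\le\chi$. Suppose that $L\preceq M^*\preceq U$ for some $M^*\in\mathcal M$, and put $\Lambda=\ln(p/(\mu\delta))$. With probability at least $1-\delta$, Algorithm 3 returns a symmetric matrix $M$ with*

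$$L-14\mu I\preceq M\preceq U+14\mu I .$$

*It uses $O(\rho^2\chi\mu^{-7}\Lambda^4)$ products with $L$ and $U$, and $O(p^2\rho^4\chi\mu^{-11}\Lambda^6)$ further operations. The products are needed only to an accuracy $\nu$ with $\ln(1/\nu)=O(\chi\Lambda/\mu)$.*

*Proof.* Let $\delta'$ be $\delta$ divided by the total number of calls to Algorithm 1. Since $\rho\le\sqrt p$, we have $\ln(p/\delta')=O(\Lambda)$. We show below that all iterates have spectral norm at most $6$ as long as the earlier calls satisfy (4.2). Lemma 4.3 then applies to each call in turn, and all calls satisfy (4.2) with probability at least $1-\delta$. Note that $\gamma(R+\rho)\le\mu$.

*The inner loop.* Fix $\widehat W=\widehat Y_+-\widehat Y_-$ from step (a), and define

$$f(\Delta)=h_{-I,I}(\Delta)-\tfrac12\langle\widehat W,\Delta\rangle .$$

We have $\|\widehat W\|_*\le1$ and $v_{-I,I}(\Delta)=\max\{0,\|\Delta\|_2-1\}$. Lemma 4.2 gives

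$$f(\Delta)\ge\tfrac12\|\Delta\|_2-1,\qquad f(M^*)\le\mu-\tfrac12\langle\widehat W,M^*\rangle\le\mu+\tfrac12,\qquad f(O)-f(M^*)\le1.\tag{4.5}$$

Every inner iterate is a convex combination of $O$ and outputs of Algorithm 2, so $\|\Delta\|_{\rm abs}\le R$. The matrix $Y$ used by Algorithm 2 is $-\nabla f(\Delta)$, with the gradient of $h_{-I,I}$ replaced by its estimate. By Lemma 4.4 and (4.2),

$$\langle\nabla f(\Delta),\Delta'-M^*\rangle\le\mu+\gamma(R+\rho)\le2\mu .$$

Apply (4.1) with $w=2R$ and $c=2$. After $j$ steps,

$$f(\Delta)-f(M^*)\le(1-\theta_{\rm in})^j+3\mu .$$

By (4.5), $f(\Delta)\le\frac32+4\mu\le2$ throughout, and hence $\|\Delta\|_2\le6$. At the end of the loop, $f(\Delta)\le f(M^*)+4\mu$. Since $h_{-I,I}\ge0$, the final $\Delta$ satisfies

$$\|\Delta\|_2\le6,\qquad\|\Delta\|_{\rm abs}\le R,\qquad\langle\widehat W,\Delta-M^*\rangle\ge-10\mu.\tag{4.6}$$

*The outer loop.* Let $h=h_{L,U}$. By (4.6), every outer iterate has $\|M\|_2\le6$. By (4.2) and (4.6),

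$$\langle\nabla h(M),\Delta-M^*\rangle\le10\mu+\gamma(R+\rho)\le11\mu .$$

Since $L\preceq M^*\preceq I$ and $-U\preceq-M^*\preceq I$, we have $h(O)\le1+\mu\le2$. Also $0\le h(M^*)\le\mu$. Apply (4.1) with $w=12$ and $c=11$. After $j$ steps,

$$h(M)-h(M^*)\le2(1-\theta_{\rm out})^j+12\mu .$$

At termination, $v_{L,U}(M)\le h(M)\le14\mu$.

*The cost.* There are $O(\mu^{-2}\Lambda^2)$ outer steps, each with $O(\rho^2\mu^{-4}\Lambda^2)$ inner steps. The sample size is $m=O(\rho^2\mu^{-4}\Lambda)$. The degree is $g=O(\chi\Lambda/\mu)$ in step (a) and $g=O(\Lambda/\mu)$ in step (b). Each call to Algorithm 1 takes $O(mgp^2)$ operations. Only the calls in step (a) use $L$ and $U$, and each of them uses $2mg$ products. Multiplying these counts gives the stated bounds. □

**Lemma 4.5.** *Suppose $H_j/\beta_j\preceq N_j\preceq H_j$ for $1\le j\le i$. Then, for every $c$ and $0<\zeta<1$,*

$$\|\mathrm{Solve}_i(c,\zeta)-G_i^{-1}c\|_2\le\zeta\|G_i^{-1}c\|_2 .$$

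*Proof.* We use induction on $i$. Since $bI\preceq G_0\preceq2bI$, each step at level $0$ at least halves the error.

Let $i\ge1$, omit the index on $H,N,\beta$, and put $e=G_i^{-1}c-x$. The exact solution of the inner system is $G_{i-1}^{-1}G_ie=H^{-1}e$. By induction, the next error is

$$e'=e-N(H^{-1}e+\xi),\qquad\|\xi\|_2\le\frac{\|H^{-1}e\|_2}{2\beta\sqrt\tau}\le\frac{\|H^{-1/2}e\|_2}{2\beta\sqrt\tau}.$$

The eigenvalues of $H^{-1/2}NH^{-1/2}$ lie in $[1/\beta,1]$, and consequently $\|H^{-1/2}N\|_2\le\sqrt\tau$. Thus

$$\|H^{-1/2}e'\|_2\le\Big(1-\frac1\beta+\frac1{2\beta}\Big)\|H^{-1/2}e\|_2 .$$

Returning to the Euclidean norm costs a factor of at most $\sqrt\tau$, for which the iteration count in (3.2) allows. □

We can now prove the main result.

**Theorem 4.2.** *Let the nonzero eigenvalues of $G=A^TA$ lie in $[a,b]$, and put $\kappa=b/a$. Suppose that $D\preceq G\preceq\chi D$ for some $D\succeq0$ with $\rho(D)\le\rho$, where $\chi\ge1$ and $\rho\le\sqrt p$. For an integer $d\ge1$, put*

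$$\tau=2\kappa^{1/d},\qquad t=\lceil40\chi\ln(\chi\tau)\rceil,\qquad\Gamma=\chi^2\tau^{11}t^d\ln^6(p\tau d/\delta).$$

*Then Algorithm 4 has the following properties, with absolute implied constants.*

*(i) Step 2 uses $O(\rho^2\Gamma)$ products with $G$ and $O(\rho^4p^2\Gamma)$ further operations.*

*(ii) Step 3 uses $O(q\,t^{d+1}\ln^2(2/\varepsilon))$ products with $G$, and $O(p^2)$ further operations per product.*

*(iii) With probability at least $1-\delta$, simultaneously for all $B$ and $\varepsilon$, the output satisfies*

$$\|X-A^\dagger B\|_F\le\varepsilon\|A^\dagger B\|_F .$$

*Proof. Construction of the levels.* Put $M_i^*=\lambda_i(D+\lambda_iI)^{-1}$, which lies in $\mathcal M$. Inverting the inequalities $D+\lambda_iI\preceq G_i\preceq\chi(D+\lambda_iI)$ gives

$$K_i\preceq M_i^*\preceq\chi K_i .$$

Suppose that the levels below $i$ satisfy the hypothesis of Lemma 4.5. The provisional pair $(I,\tau)$ satisfies it as well. Hence $\lambda_i\mathrm{Solve}_i(\cdot,\nu/\chi)$ provides products with $K_i$ and $\chi K_i$ to accuracy $\nu$. By Theorem 4.1, with probability at least $1-\delta/d$,

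$$K_i-\tfrac1{2\tau}I\preceq M_i\preceq\chi K_i+\tfrac1{2\tau}I .$$

It follows that

$$\tfrac12H_i\preceq H_i-\tfrac12I\preceq I+(\tau-1)M_i\preceq\tfrac32I+\chi(\tau-1)K_i\preceq2\chi H_i .$$

Thus $H_i/(4\chi)\preceq N_i\preceq H_i$. By induction, all levels satisfy Lemma 4.5 with probability at least $1-\delta$. This event does not depend on $B$ or $\varepsilon$, and we assume it from now on.

*Accuracy.* Let $x^*$ be a column of $A^\dagger B$. The corresponding column of $A^TB$ is $c=Gx^*$. Split the error $e=x^*-x$ into $e_{\rm ran}\in\operatorname{range}G$ and $e_{\rm ker}\in\ker G$. Initially $e_{\rm ker}=0$. By Lemma 4.5, one iteration of Step 3 gives

$$e'=K_de-\xi,\qquad\|\xi\|_2\le\tfrac\varepsilon8\|G_d^{-1}Ge\|_2\le\tfrac\varepsilon8\|e_{\rm ran}\|_2 .$$

Since $\lambda_d\le a$, the matrix $K_d$ has norm at most $1/2$ on the range of $G$. It is the identity on the kernel. Therefore

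$$\|e'_{\rm ran}\|_2\le\tfrac34\|e_{\rm ran}\|_2,\qquad\|e'_{\rm ker}\|_2\le\|e_{\rm ker}\|_2+\tfrac\varepsilon8\|e_{\rm ran}\|_2 .$$

The kernel component never exceeds $\frac\varepsilon2\|x^*\|_2$. After $\lceil4\ln(2/\varepsilon)\rceil$ iterations, the range component obeys the same bound. Summing squared errors over the columns proves (iii).

*Cost.* Every recursive call in (3.2) has tolerance at least $1/(8\chi\tau^{3/2})$. Since $\tau\ge2$, we have $\ln(8\chi\tau^2)\le5\ln(\chi\tau)$. Such a call to level $0$ or to a finished level therefore makes at most $t$ iterations. Consequently, a recursive call to level $i-1$ uses at most $t+\dots+t^i\le2t^i$ products with $G$, with $O(p^2)$ operations per product. A call $\mathrm{Solve}_d(\cdot,\varepsilon/8)$ makes $O(t\ln(2/\varepsilon))$ iterations, which proves (ii).

For (i), put $\Lambda=\ln(p\tau d/\delta)$. At level $i$, Algorithm 3 requests $O(\rho^2\chi\tau^7\Lambda^4)$ products with $K_i$. Each takes $O(\tau\ln(\chi\tau/\nu))=O(\chi\tau^2\Lambda)$ iterations of the provisional solver. The total number of products with $G$ is thus

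$$O\Big(\rho^2\chi^2\tau^9\Lambda^5\sum_{i=1}^dt^i\Big)=O(\rho^2\Gamma).$$

The remaining work of Algorithm 3 is $O(d\,p^2\rho^4\chi\tau^{11}\Lambda^6)$, and $d\le t^d$. □

**Corollary 4.1.** *Suppose that (1.2) holds for some $D\succeq0$ with $r(D)\le r$, where $r\ge1$. Let $r,\chi,a,b$ be given, with $\chi=p^{o(1)}$ and with $\kappa$, $1/\varepsilon$, $1/\delta$ at most $p^{O(1)}$. With probability at least $1-\delta$, one can compute $X$ with $\|X-A^\dagger B\|_F\le\varepsilon\|A^\dagger B\|_F$ using*

$$(r+q)\,p^{o(1)}\ \text{products with }A\text{ and }A^T\qquad\text{and}\qquad(r^2+q)\,p^{2+o(1)}\ \text{further operations}.$$

*Proof.* By Lemma 4.1 we may take $\rho^2=O(r\ln^3p)$. Choose

$$d=\Big\lceil\sqrt{\ln p/\ln(2\chi\ln p)}\Big\rceil .$$

Since $\chi=p^{o(1)}$, we have $d\to\infty$, and so $\tau=p^{o(1)}$. Also $t=O(\chi\ln p)$, so $d\ln t=o(\ln p)$. Hence $\Gamma$ and $t^{d+1}$ are $p^{o(1)}$. Forming $A^TB$ takes $q$ products. □

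**Remark 1.** Part (iii) of Theorem 4.2 also gives $\|A(X-X^*)\|_F\le\varepsilon\sqrt\kappa\,\|AX^*\|_F$. Corollary 4.1 therefore holds for the relative error in this norm as well.

Algorithm 4 sees only $A^TB$ and products with $G$. In this model, the factor $r$ in Corollary 4.1 and the factor $\rho^2$ in Theorem 4.2 cannot be replaced by smaller powers. The proof uses the Wishart Schur complement technique of Braverman, Hazan, Simchowitz and Woodworth [21], who proved closely related lower bounds. We include the short argument in the form needed here.

**Theorem 4.3.** *Let $r$ be sufficiently large and $p\ge r$. Consider the matrices*

$$G=G'\oplus I_{p-r},\qquad r^{-5}I_r\preceq G'\preceq2r^3I_r .$$

*They satisfy $r(G)\le r$ and $\rho(G)^2\le r$. Suppose that a randomized algorithm accesses $G$ only through adaptive products. Suppose also that, for every such $G$, it returns $x$ with $\|x-G^{-1}e_1\|_2\le\frac12\|G^{-1}e_1\|_2$ with probability at least $1/2$. Then it makes at least $r/6$ products in the worst case.*

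*Proof.* The bounds on $r(G)$ and $\rho(G)$ follow from the block form. The identity block carries no information, so we may assume $p=r$. Suppose that $k<r/6$ products always suffice, and stop the algorithm after $k$ products on any other input.

Let $\Xi\in\mathbb R^{r\times(r-1)}$ have independent standard Gaussian entries. Put $\Sigma=\Xi\Xi^T$ and $G=\Sigma+r^{-5}I$, and let $z$ be a unit vector spanning $\ker\Sigma$. Condition on the random bits of the algorithm. Treat its output as one more query, orthonormalize the queries, and pad them if necessary. We obtain orthonormal vectors $u_1,\dots,u_{k+1}$ whose span contains $x$, with $u_{i+1}$ determined by $\Sigma u_1,\dots,\Sigma u_i$. Define

$$\Sigma_0=\Sigma,\qquad\Sigma_i=\Sigma_{i-1}-\frac{\Sigma_{i-1}u_iu_i^T\Sigma_{i-1}}{u_i^T\Sigma_{i-1}u_i}.$$

With $w=\Xi^Tu_1$, we have $\Sigma u_1=\Xi w$ and $\Sigma_1=\Xi(I-ww^T/\|w\|_2^2)\Xi^T$. Given $w$, the Gaussian matrix $(I-u_1u_1^T)\Xi$ acts independently on $w$ and on $w^\perp$. Thus $\Sigma_1$ is a Wishart matrix on $u_1^\perp$ with $r-2$ degrees of freedom, independent of $\Sigma u_1$.

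Now repeat this argument. The vectors $\Sigma_0u_1,\dots,\Sigma_{i-1}u_i$ determine $\Sigma-\Sigma_i$, and hence the first $i$ answers and $u_{i+1}$. Given these vectors, $\Sigma_i$ is a Wishart matrix on $\{u_1,\dots,u_i\}^\perp$ with $r-i-1$ degrees of freedom. Its kernel in that space is a uniformly random line. Since $0\preceq\Sigma_i\preceq\Sigma$, this line contains the projection of $z$ onto that space. Therefore $\mathbb E(u_{i+1}^Tz)^2\le1/(r-i)$, and

$$\mathbb E\sum_{i=1}^{k+1}(u_i^Tz)^2\le\frac{k+1}{r-k}\le\frac15+o(1).$$

By Markov's inequality, $x$ lies within $45^\circ$ of the line through $z$ with probability at most $2/5+o(1)$.

On the other hand, three events hold with probability $1-o(1)$: $\|\Sigma\|_2\le r^3$, $|z_1|\ge1/r$, and all nonzero eigenvalues of $\Sigma$ are at least $r^{-3}$. For the last one, $\operatorname{tr}(\Xi^T\Xi)^{-1}$ is the sum of the inverse squared distances of each column of $\Xi$ from the span of the others. Each squared distance is chi-square with two degrees of freedom, so it is below $r^{-2}$ with probability at most $r^{-2}/2$.

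On these events, $G$ is admissible and $G^{-1}e_1=r^5z_1z+z'$, where $|r^5z_1|\ge r^4$ and $\|z'\|_2\le r^3$. A successful output then lies within $30^\circ+o(1)$ of the line through $z$. This happens with probability at least $1/2-o(1)$, a contradiction. □

## 5. Examples

The examples are analytical, and no numerical experiments are reported. Each describes admissible matrices $D$. Theorem 4.2 applies to every $A$ that satisfies (1.2) with such a $D$, in any order of the columns.

**Example 1.** *Flat clusterings with outliers.* If $D_0\succeq0$ is block diagonal with blocks of size at most $s$, then so are its resolvents, and $\rho(D_0)\le\sqrt s$.

If $D,D_0\succeq0$ differ by a matrix of rank $k$, then their scaled resolvents differ by a matrix of rank at most $k$ and norm at most $1$. Hence

$$\rho(D)\le\rho(D_0)+\sqrt k.\tag{5.1}$$

An unknown clustering into groups of size at most $s$, perturbed in $k$ arbitrary directions, therefore gives $\rho^2\le2(s+k)$. The perturbation may create large or small singular values.

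**Example 2.** *A hidden band.* Let $A=QT\Pi$, where $\Pi$ is an unknown permutation, $T=\operatorname{tridiag}(-1,2,-1)$, and $Q\in\mathbb R^{n\times p}$ is any matrix with $I\preceq Q^TQ\preceq\chi I$ for a constant $\chi$.

Then (1.2) holds with $D=\Pi^TT^2\Pi$. The tree formed by the initial segments of the hidden order shows that $r(D)\le2$. The matrix $G$ is in general dense, and $\kappa=\Theta(p^4)$. Half of the singular values of $A$ exceed the smallest by a factor of order $p^2$, so bounds based on a few large outliers do not help. Corollary 4.1 gives $p^{o(1)}$ products and $np^{1+o(1)}$ operations per right-hand side.

**Example 3.** *Diagonally dominant matrices and their inverses.* Let $D^\sharp$ have the same diagonal as $D$ and off-diagonal entries $-|D_{jl}|$, and suppose $D^\sharp\succeq0$. This covers graph Laplacians, symmetric M-matrices, and symmetric diagonally dominant matrices with nonnegative diagonal.

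The Neumann series about the diagonal gives $|(D+\lambda I)^{-1}|\le(D^\sharp+\lambda I)^{-1}$ entrywise. Hence $\rho(D)=1$, whatever the cluster rank of $D$. Moreover, for any $D\succ0$,

$$\lambda(D^{-1}+\lambda I)^{-1}=I-\lambda^{-1}(D+\lambda^{-1}I)^{-1},$$

so $\rho(D^{-1})\le1+\rho(D)$. By (5.1), the same algorithm covers these matrices, their inverses, and low-rank perturbations of both. For the Laplacian and M-matrix problems treated in [12], the specialized methods given there have a better dependence on $\kappa$.

## 6. Conclusions

We have shown that the existence of a good hierarchical clustering, in the sense of (1.2), is enough to solve $AX=B$ quickly, also when $A$ is rank deficient. For polynomial conditioning and $\chi=p^{o(1)}$, the number of products with $A^TA$ for one right-hand side is within a factor $p^{o(1)}$ of what is necessary when the clustering is given.

The result is a complexity bound in exact arithmetic, and its exponents are too large for direct practical use. The method does not output a clustering, and it needs at least $p^2$ operations even for sparse $A$. It remains open whether the factor $\Gamma$ can be made polynomial in $\chi$ and polylogarithmic in $\kappa$, and whether the additional work can be made subquadratic in $p$.

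## References

1. L. Dai, M. Liang, Q. Li, R. Zhao, Y. Shen, The k-means clustering-based CD method for solving large-scale matrix equation $AX=B$, *AIMS Math.*, **11** (2026), 8859–8878.
2. X. L. Jiang, K. Zhang, J. F. Yin, Randomized block Kaczmarz methods with k-means clustering for solving large linear systems, *J. Comput. Appl. Math.*, **403** (2022), 113828.
3. C. Scherrer, A. Tewari, M. Halappanavar, D. Haglin, Feature clustering for accelerating parallel coordinate descent, 2012, arXiv:1212.4174.
4. E. Vecharynski, Y. Saad, M. Sosonkina, Graph partitioning using matrix values for preconditioning symmetric positive definite systems, *SIAM J. Sci. Comput.*, **36** (2014), A63–A87.
5. W. Hackbusch, A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I: Introduction to $\mathcal H$-matrices, *Computing*, **62** (1999), 89–108.
6. J. Xia, S. Chandrasekaran, M. Gu, X. S. Li, Fast algorithms for hierarchically semiseparable matrices, *Numer. Linear Algebra Appl.*, **17** (2010), 953–976.
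7. L. Lin, J. Lu, L. Ying, Fast construction of hierarchical matrix representation from matrix-vector multiplication, *J. Comput. Phys.*, **230** (2011), 4071–4087.
8. J. Levitt, P. G. Martinsson, Linear-complexity black-box randomized compression of rank-structured matrices, *SIAM J. Sci. Comput.*, **46** (2024), A1747–A1763.
9. T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson, Near-optimal hierarchical matrix approximation from matrix-vector products, In: *Proceedings of SODA*, 2025.
10. C. D. Yu, J. Levitt, S. Reiz, G. Biros, Geometry-oblivious FMM for compressing dense SPD matrices, In: *Proceedings of SC17*, 2017.
11. E. Rebrova, G. Chávez, Y. Liu, P. Ghysels, X. S. Li, A study of clustering techniques and hierarchical matrix formats for kernel ridge regression, In: *IEEE IPDPS Workshops*, 2018.
12. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, Structured semidefinite programming for recovering structured preconditioners, 2023, arXiv:2310.18265.
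13. M. Dereziński, A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure, In: *Proceedings of SODA*, 2026, 925–938.
14. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, 2026, arXiv:2602.04842.
15. S. Oum, P. Seymour, Approximating clique-width and branch-width, *J. Combin. Theory Ser. B*, **96** (2006), 514–528.
16. E. Carlen, Trace inequalities and quantum entropy: an introductory course, *Contemp. Math.*, **529** (2010), 73–140.
17. D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *J. Comput. Syst. Sci.*, **66** (2003), 671–687.
18. S. Arora, S. Kale, A combinatorial, primal-dual approach to semidefinite programs, *J. ACM*, **63** (2016), 12.
19. R. Khandekar, S. Rao, U. Vazirani, Graph partitioning using single commodity flows, *J. ACM*, **56** (2009), 19.
20. G. Lan, Y. Zhou, Conditional gradient sliding for convex optimization, *SIAM J. Optim.*, **26** (2016), 1379–1409.
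21. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, In: *Proceedings of COLT*, 2020.
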